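# Optimal Bias for Estimating the Kullback–Leibler Divergence of Importance Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance resampling draws a pool of $N$ proposals and returns one of them. We ask how precisely the normalized weights determine, in expectation, the Kullback–Leibler (KL) divergence of the returned sample from the proposal. The usual entropy-based estimator can be biased by almost one nat for large $N$. We prove that the least worst-case bias attainable from the same pool is $\exp(-\Theta(N^{1/3}))$. With $n$ draws it is $\exp(-\Theta((n^2/N)^{1/3}))$, for $n$ from about $\sqrt N$ to order $N^2$. We then give a closed-form estimator that replaces the Shannon entropy of the weights by their Bethe entropy. Its mean never exceeds the divergence, falls short by less than $1/3$ nat, and is accurate to second order in $1/N$ for bounded log-weights. We apply these results to Soft Best-of-$N$ sampling and relative entropy coding.

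## 1 Introduction

Importance resampling turns draws from a proposal $q$ into an approximate draw from a target $p$. Assume that $p$ and $q$ have the same support, that $D_{\rm KL}(p\|q)<\infty$, and that $w=p/q$ is known up to a constant factor. For $N\ge2$, draw $X_1,\dots,X_N$ i.i.d. from $q$ and set
$$W_i=w(X_i),\qquad \lambda_i=\frac{W_i}{W_1+\dots+W_N}.$$
The procedure returns $X_i$ with probability $\lambda_i$. We write $p_N$ for the law of the output and
$$\mathcal K_N=D_{\rm KL}(p_N\|q).$$
Logarithms are natural unless marked otherwise.

Phan, Mackey and Alvarez-Melis (2026) study the statistic $\widehat D_N=\sum_i\lambda_i\log(N\lambda_i)$ and prove
$$\mathcal K_N\le \min\{\mathbb E[\widehat D_N],\,D_{\rm KL}(p\|q)\},\qquad \mathbb E[\widehat D_N]<D_{\rm KL}(p\|q)+\log2 .$$
They bound $\mathcal K_N$ from below with a nested estimator that needs auxiliary pools. Neither estimator is uniformly accurate. The bias of $\widehat D_N$ approaches $1-1/N$ when resampling degenerates to picking the largest weight. The mean of the nested estimator, before clipping, tends to $-\infty$ on a two-point space as the ratio of the two weights grows.

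This leads to our question: **how small can the bias be if we only use the pool that the sampler draws anyway?** Bias is what remains when the divergence is averaged over many inputs with one pool each, as in the evaluation of an aligned language model.

**Main Results.** An *$n$-draw estimator* is a bounded measurable function $T$ of the normalized weights of $n$ i.i.d. draws from $q$. Define
$$b_{N,n}=\inf_T\,\sup_{p,q}\,\big|\mathbb E[T]-\mathcal K_N\big|.$$
No boundedness or higher-moment condition is placed on the weights.

**Theorem 1 (Optimal Bias).** *There are universal constants $c,C>0$ with the following property. Let $\Lambda=(n^2/N)^{1/3}$. If $C\log N\le\Lambda\le cN$, then*
$$e^{-C\Lambda}\le b_{N,n}\le e^{-c\Lambda}.$$
*In particular, $b_{N,N}=\exp(-\Theta(N^{1/3}))$.*

The proof is in Appendix B. One pool thus suffices for a bias smaller than every power of $1/N$, uniformly over all targets and proposals. Even $N^{1/2+\varepsilon}$ draws suffice, whereas $\sqrt N/4$ draws leave a bias of order $\log N$ (Remark 1). Adding or subtracting $e^{-c\Lambda}$ turns the estimator into an upper or a lower bound in expectation.

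We do not control the variance of the estimator behind Theorem 1. For practical use we propose
$$\widehat B_N=\sum_{i=1}^N\lambda_i\log(N\lambda_i)-\sum_{i=1}^N(1-\lambda_i)\log\frac{1-\lambda_i}{1-1/N}.$$
Equivalently, $\widehat B_N=H_{\rm B}(U_N)-H_{\rm B}(\lambda)$, where $U_N$ is the uniform distribution and
$$H_{\rm B}(\lambda)=-\sum_i\lambda_i\log\lambda_i+\sum_i(1-\lambda_i)\log(1-\lambda_i)$$
is the Bethe entropy from the theory of permanents (Vontobel, 2013). The same difference of Shannon entropies is $\widehat D_N$.

**Theorem 2 (Single-Pool Lower Bound).** *For every $N\ge2$, we have $0\le\widehat B_N\le\widehat D_N<\widehat B_N+1$ and*
$$\mathbb E[\widehat B_N]\le\mathcal K_N .$$

Appendix C proves this through an exact formula for the bias. No auxiliary draws are needed. Since $\mathcal K_N\le D_{\rm KL}(p\|q)$, the mean of $\widehat B_N$ also lies below the population divergence with no additive slack.

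Our last theorem shows that this lower bound is accurate. Put
$$\varepsilon_N=(N-1)\Big(\log\frac N{N-1}-\frac1N\Big)\le\frac1{2N},\qquad Q=\sum_{i\ne j}\Big(\frac{\lambda_i\lambda_j}{(1-\lambda_i)(1-\lambda_j)}\Big)^2 ,$$
where the sum runs over ordered pairs.

**Theorem 3 (Accuracy of the Bethe Estimator).** *For every $N\ge2$,*
$$\mathcal K_N-\mathbb E[\widehat B_N]\le\min\Big\{\varepsilon_N+0.28\,\mathbb E\Big[1-\sum_i\lambda_i^2\Big],\ 3\,\mathbb E[Q]\Big\}<\frac13 .$$

The proof is in Appendix D. The first bound is small when one weight dominates. The second is small when the weights are diffuse: if $\max_i\lambda_i\le1/2$, then $Q\le16/\mathrm{ESS}^2$, where $\mathrm{ESS}=1/\sum_i\lambda_i^2$ is the effective sample size. Both bounds can be estimated from the same pool.

## 2 Divergence Certificates for Soft Best-of-$N$

Let $\pi_0(\cdot\mid x)$ be a base policy and $R(x,y)$ a reward. Soft Best-of-$N$ (Verdun et al., 2025) is importance resampling with $q=\pi_0(\cdot\mid x)$ and $p=\pi_\beta(\cdot\mid x)\propto\pi_0(\cdot\mid x)e^{\beta R(x,\cdot)}$. Here $\mathcal K_N$ measures how far the deployed policy has moved from the base policy on the prompt $x$.

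**Corollary 1 (KL Certificates for Soft Best-of-$N$).** *Fix a prompt and suppose $0\le R\le R_{\max}$.*

1. *For every $N\ge2$ and $\beta>0$,*
$$0\le\mathcal K_N-\mathbb E[\widehat B_N]\le\frac{6e^{4\beta R_{\max}}}{(N-1)^2}.$$
*In contrast, $N(\mathbb E[\widehat D_N]-\mathcal K_N)\to\frac12\chi^2(\pi_\beta\|\pi_0)$ as $N\to\infty$.*
2. *If the reward has no atoms under $\pi_0$, then*
$$\limsup_{\beta\to\infty}\big(\mathcal K_N-\mathbb E[\widehat B_N]\big)\le\frac1{2N},\qquad \liminf_{\beta\to\infty}\big(\mathbb E[\widehat D_N]-\mathcal K_N\big)\ge1-\frac1N .$$

The proof is in Appendix E. We draw two consequences.

**Tracking.** The Bethe estimator improves the bias by a factor of order $N$, both for large pools at a fixed temperature and in the hard Best-of-$N$ limit.

**One Pool per Prompt.** Let $\overline B$ be the average of $\widehat B_N$ over $K$ independent prompts, each with one pool. Since $0\le\widehat B_N\le\log N$, Theorems 2 and 3 and Hoeffding's inequality show that the prompt-averaged divergence lies in
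$$\big[\overline B-s,\ \overline B+\tfrac13+s\big],\qquad s=\log N\sqrt{\frac{\log(2/\alpha)}{2K}},$$
with probability at least $1-\alpha$. This interval does not require bounded rewards.

## 3 Relative Entropy Coding

The coding scheme of Phan, Khisti and Louizos (2024) communicates the resampled candidate through an index $J$ satisfying
$$\mathbb E[\log_2J]\le\mathbb E[\widehat D_N]\log_2e+1+e^{-1}\log_2e.$$
Phan et al. (2026) bound the right side in terms of the target divergence. Theorem 2 gives $\mathbb E[\widehat D_N]<\mathcal K_N+1$, and hence the following bound.

**Corollary 2 (Index Cost of the Delivered Distribution).** $\mathbb E[\log_2J]\le\mathcal K_N\log_2e+3$.

The index cost is therefore controlled by the distribution that the decoder actually receives. When the pool rarely reaches the bulk of $p$, its divergence can be far below that of the target.

## 4 Related Work

The closest work is Phan et al. (2026). We take from it the problem of bracketing $\mathcal K_N$ and the tilted law of the pool used in Appendices C and D. Aminian et al. (2026) bound $\mathcal K_N$ in terms of the reward range, and Liu et al. (2026) give bounds for a variant with exponential noise. For hard Best-of-$N$, Beirami et al. (2024) analyze the formula $\log N-(N-1)/N$ and propose an estimator that uses base-policy probabilities. Our estimators see only weights, and the lower bound in Theorem 1 does not cover estimators that can evaluate $q$. Cremer et al. (2017), Cusumano-Towner and Mansinghka (2017) and Saad et al. (2022) evaluate implicit distributions with auxiliary samples.

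Reducing bias by polynomial approximation is standard in entropy estimation (Paninski, 2003; Jiao et al., 2015; Wu and Yang, 2016). Mohri et al. (2026) use it in alignment and obtain an $O(1/K^2)$ bias from $K$ samples. In those problems the singularity of $t\log t$ limits the rate to a power. Our faster rate comes from the fact that a selection probability is a mixture of high powers. Newman and Rivlin (1976) showed that $t^N$ is close to a polynomial of degree about $\sqrt N$. The difficulty here is to take the logarithm of an infinite mixture of such powers without losing in the exponent.

The inequality $\mathbb E[\widehat B_N]\le\mathcal K_N$ rests on the entropy inequality of Han (1978). The form of the correction was suggested by the modified logarithmic Sobolev inequality for Poisson processes of Wu (2000). We know of no earlier use of the Bethe entropy for importance weights.

## 5 Conclusion

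We determined the optimal bias for estimating the divergence of importance resampling, up to constants in the exponent. We also gave an explicit single-pool lower bound with a universal error guarantee. We do not claim that the constant $1/3$ is optimal. The best trade-off between bias and variance, which would interpolate between our two estimators, remains open.

# Supplementary Materials

Below, $c$ and $C$ denote positive universal constants that may change from line to line.

## A An Approximation Lemma

For $0<\eta\le1$, let
$$\mathcal E_\eta=\{(1+\cos\zeta)/2:\ |\operatorname{Im}\zeta|\le\eta\},$$
a filled ellipse around $[0,1]$. We need a version of Bernstein's approximation theorem whose cost per variable does not depend on $\eta$.

**Lemma 1 (Approximation Lemma).** *Let $F$ be holomorphic near $\mathcal E_\eta^k$, bounded by $M$ on $\mathcal E_\eta^k$, and real on $[0,1]^k$. For each $d\ge0$, some real polynomial of total degree at most $d$ is within $M(5e^3)^ke^{-\eta d/2}$ of $F$ on $[0,1]^k$.*

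*Proof.* Substitute $(1+\cos\zeta_i)/2$ for the $i$th variable. This gives a function $f$ that is even and $2\pi$-periodic in each $\zeta_i$ and has an absolutely convergent Fourier series.

Let $L=\lceil1/\eta\rceil$, so that $1\le\eta L\le2$. The Fejér kernel is
$$K(y)=\sum_{|a|<L}\Big(1-\frac{|a|}L\Big)e^{iay}=\frac1L\Big(\sum_{a=0}^{L-1}e^{iay}\Big)\Big(\sum_{a=0}^{L-1}e^{-iay}\Big).$$
By Cauchy–Schwarz and Parseval, its normalized $L^1$ norm on any horizontal line with $|\operatorname{Im}y|\le\eta$ is at most $e^{\eta L}\le e^2$.

For $\mathbf j\in\mathbb Z^k$, let $f_{\mathbf j}$ be the convolution of $f$ with $\prod_le^{ij_lLy_l}K(y_l)$. The Fourier multipliers of these kernels sum to one, so $f=\sum_{\mathbf j}f_{\mathbf j}$. Moving each contour to $\operatorname{Im}y_l=\eta\operatorname{sgn}j_l$ gives
$$\|f_{\mathbf j}\|_\infty\le Me^{2k}e^{-\eta L\|\mathbf j\|_1}.$$

Keep the terms with $L(\|\mathbf j\|_1+k)\le d$. Their sum is even in each variable and has frequencies of $\ell^1$ norm at most $d$. It is therefore a polynomial of total degree at most $d$ in the original variables, and we take its real part. Each omitted term has $\eta L\|\mathbf j\|_1>\eta d-2k$. Hence the error is at most
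$$Me^{2k}e^{-(\eta d-2k)/2}\sum_{\mathbf j}e^{-\|\mathbf j\|_1/2}\le M(5e^3)^ke^{-\eta d/2}.\qquad\square$$

## B Proof of Theorem 1

### B.1 Proof Overview

Let $r=N-1$. For $w>0$ and $0<v<1$, define
$$\theta(w)=\mathbb E\Big[\frac{w}{w+W_2+\dots+W_N}\Big],\qquad \ell_w(v)=\mathbb E\big[(1-v)^{W_2/w}\big].$$
The function $\ell_w$ is nonincreasing with values in $[0,1]$. Since $\int_0^1(1-v)^s\,dv=1/(1+s)$ and $p_N(x)/q(x)=N\theta(w(x))$,
$$\theta(w)=\int_0^1\ell_w(v)^r\,dv,\qquad \mathcal K_N=\log N+N\,\mathbb E[\theta(W_1)\log\theta(W_1)].\tag{1}$$

Given $W_1$, any product of at most $n-1$ values of $\ell_{W_1}$ has an unbiased estimator. For the upper bound, we approximate $\theta\log\theta$ by combinations of such products, using functions of only $O(\Lambda)$ variables at a time. For the lower bound, we exhibit a one-parameter family in which $\mathcal K_N$ has a branch point close to the real axis.

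### B.2 The Upper Bound

Fix an integer $m$ with $2\le m\le r/16$, and put
$$\delta=2^{-m},\qquad \eta=\frac1{20\sqrt{rm}},\qquad G(x,y)=\frac{(x-y)^r\,x^r}{x^r+\delta}.$$

**Lemma 2.** *For all $x,y\in\mathcal E_\eta$,*
$$|x|^r\le2,\qquad \operatorname{Re}x^r\ge\tfrac12(|x|^r-\delta),\qquad |G(x,y)|\le2e^3(|x|^r+\delta).$$

*Proof.* For $z=(1+\cos\zeta)/2\in\mathcal E_\eta$, let $z_0=(1+\cos\operatorname{Re}\zeta)/2\in[0,1]$. Expanding the cosine gives
$$|z-z_0|\le2\eta\sqrt{z_0(1-z_0)}+\eta^2\le\min\big\{2\eta,\ \tfrac12\min(z_0,1-z_0)+3\eta^2\big\}.\tag{2}$$
Let $t=1-x_0$ and $s=x_0+|x-x_0|+3\eta^2$. Then $|x|\le s\le1-t/2+6\eta^2$. Thus $|x|^r\le s^r\le2e^{-rt/2}$, which proves the first claim.

If $t\ge8m/r$, then $|x|^r\le s^r\le\delta/3$, and the second claim follows.

If $t<8m/r$, then $x_0\ge1/2$ and (2) gives $|x-x_0|\le0.3/r$. Hence $|\arg x^r|\le r\arcsin(0.6/r)<\pi/3$, and the second claim follows again. In this case we also have $s\le|x|+1/r\le|x|(1+3/r)$.

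In both cases, therefore,
$$s^r\le e^3(|x|^r+\delta),\qquad |x^r+\delta|\ge\tfrac12(|x|^r+\delta).$$
If $y_0\le x_0$, then (2) gives $|x-y|\le s$, so $|G|\le2s^r$. If $y_0>x_0$, then
$$|x|\,|x-y|\le(x_0+2\eta)(1-x_0+4\eta)\le(\tfrac12+3\eta)^2\le\tfrac12,$$
so $|G|\le2^{1-r}/\delta\le2\delta$. $\square$

**Reduction to Dyadic Scales.** Let $\ell:(0,1)\to[0,1]$ be any nonincreasing function, and let $\theta=\int_0^1\ell^r$. For $1\le j\le m$, put $I_j=(2^{-j},2^{1-j})$ and $x_j=\ell(2^{-j})$. Define
$$H=\delta+\sum_{j=1}^m2^{-j}x_j^r,\qquad \tau=\delta+\sum_{j=1}^m\int_{I_j}G\big(x_j,\,x_j-\ell(v)\big)\,dv .$$
For $v\in I_j$ we have $\ell(v)\le x_j$, so the integrand is nonnegative and lies between $\ell(v)^r-\delta$ and $\ell(v)^r$. Consequently
$$|\tau-\theta|\le\delta,\qquad\delta\le\tau\le H\le1.$$
Monotonicity also gives $\theta\ge\sum_j2^{-j-1}x_j^r$, so $H\le2\theta+\delta\le5\tau$. Thus $\rho=\tau/H$ lies in $[1/5,1]$, and
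$$\tau\log\tau=\rho H\log H-H\rho\sum_{k\ge1}\frac{(1-\rho)^k}k .$$

Truncating the series at $k=4m$ costs at most $(4/5)^{4m}\le\delta$. Replacing $\tau\log\tau$ by $\theta\log\theta$ costs at most $\delta\log(1/\delta)$. Hence there are coefficients $a_k$, independent of $\ell$ and with $\sum_k|a_k|\le2^{4m+1}$, such that
$$\Big|\theta\log\theta-\rho H\log H-H\sum_{k=1}^{4m+1}a_k\rho^k\Big|\le2m\delta.\tag{3}$$

**Polynomial Approximation.** Expand $\rho^k$ by the multinomial theorem. There are at most $2^{m+k}$ terms, one for each decomposition $k_0+\dots+k_m=k$. Each term is the mean of
$$F(x,y)=\binom{k}{k_0,\dots,k_m}\frac{\delta^{k_0}}{H(x)^k}\prod_{j=1}^m\prod_{l=1}^{k_j}2^{-j}G(x_j,y_{jl})$$
at $y_{jl}=x_j-\ell(V_{jl})\in[0,1]$, where the $V_{jl}$ are independent and uniform on $I_j$.

Now regard $F$ as a function of $m+k\le5m+1$ free variables in $\mathcal E_\eta$. Let $\overline H=\delta+\sum_j2^{-j}|x_j|^r$. By Lemma 2, $\operatorname{Re}H\ge\overline H/2>0$ and $\overline H\le2$. So $H$ and $H\log H$ are holomorphic and bounded by $5$. Lemma 2 and the multinomial theorem also give
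$$|F|\le\Big(\frac2{\overline H}\Big)^k\Big(\delta+2e^3\sum_j2^{-j}(|x_j|^r+\delta)\Big)^k\le(8e^3)^k .$$

Apply Lemma 1 with $d=n-1$ to each function $HF$ or $FH\log H$ arising in (3). The number of functions, their coefficients, their bounds and the factor $(5e^3)^{5m+1}$ are each at most $C^m$. After substituting for $x_j$ and $y_{jl}$, we obtain a functional
$$P(\ell)=\sum_{k=0}^{n-1}\int\ell(v_1)\cdots\ell(v_k)\,\sigma_k(dv),$$
where the finite signed measures $\sigma_k$ do not depend on $\ell$. It satisfies
$$|P(\ell)-\theta\log\theta|\le2m\delta+C^me^{-\eta(n-1)/2}.\tag{4}$$

**The Estimator.** Define
$$T=\log N+N\sum_{k=0}^{n-1}\int\prod_{i=1}^k(1-v_i)^{W_{i+1}/W_1}\,\sigma_k(dv).$$
This is a bounded function of the normalized weights of $n$ draws, and $\mathbb E[T\mid W_1]=\log N+NP(\ell_{W_1})$.

Take $m=\lfloor c_1\Lambda\rfloor$, which is admissible under the hypothesis of the theorem. Since $n=\sqrt N\,\Lambda^{3/2}$,
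$$\frac{\eta(n-1)}2\ge\frac{\Lambda^{3/2}}{80\sqrt m}\ge\frac{m}{80\,c_1^{3/2}}.$$
For a small universal $c_1$, the last term of (4) is therefore at most $\delta$. By (1), the bias of $T$ is at most $3Nm2^{-m}$. This is at most $e^{-c\Lambda}$ when $\Lambda\ge C\log N$. $\square$

### B.3 The Lower Bound

**A Two-Point Family.** Put
$$\omega=(1-\Lambda/N)^N\in[e^{-2\Lambda},e^{-\Lambda}],\qquad w_*=\frac N{\Lambda\omega}.$$
On $\{0,1\}$, let $q(1)=t\in(0,1)$, and give the points $0$ and $1$ the unnormalized weights $1$ and $w_*$. The probability of returning $0$ is the polynomial
$$\alpha(t)=\sum_{k=0}^N\binom Nkt^k(1-t)^{N-k}\frac{N-k}{N-k+kw_*},$$
and
$$\mathcal K_N=f(t):=\alpha\log\frac{\alpha}{1-t}+(1-\alpha)\log\frac{1-\alpha}t\in[0,\log N].$$

The mean of any $n$-draw estimator is a polynomial $P(t)$ of degree at most $n$. Suppose that $|P-f|\le b\le1$ on $(0,1)$. We must show that $b\ge e^{-C\Lambda}$.

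Write $t=(\Lambda+\zeta)/N$ and $\phi(\zeta)=\alpha(t)/\omega$.

**Claim.** *As $\Lambda\to\infty$ and $\Lambda/N\to0$, we have $\phi(\zeta)\to1+e^{-\zeta}$ uniformly on compact subsets of $\mathbb C$.*

*Proof.* The term $k=0$ of $\phi$ is $(1-\zeta/(N-\Lambda))^N$, which tends to $e^{-\zeta}$. For $k\ge1$, the binomial probability is multiplied by
$$c_k=\frac{1-k/N}{\omega(1-k/N)+k/\Lambda}\le\frac{2\Lambda}{k+1}.$$
The sum over $k\ge1$ thus has modulus at most
$$\frac{2\Lambda\,(|t|+|1-t|)^{N+1}}{(N+1)|t|}.$$
This is bounded on compact sets, since $|t|+|1-t|\le1+2|\zeta|/N$.

For real $\zeta$, let $K\sim\mathrm{Bin}(N,t)$ and set $c_0=0$. Then $K/\Lambda\to1$ in probability, so $c_K\to1$ in probability. Also, $\mathbb E[c_K^2]$ is bounded, because $\mathbb E[(K+1)^{-2}]\le2/(Nt)^2$. Hence $\mathbb E[c_K]\to1$, and Vitali's theorem finishes the proof. $\square$

By choosing the constants in Theorem 1 suitably, we may assume that $\phi$ is as close as we wish to $1+e^{-\zeta}$ on the disc $|\zeta|\le9$.

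**Isolating the Singular Part.** For real $\zeta$ in this disc, $f=\omega\phi\log\phi+h$, where
$$h=\alpha\log\omega-\alpha\log(1-t)+(1-\alpha)\log(1-\alpha)-(1-\alpha)\log t .$$
On the whole disc, $|\alpha|\le C\omega\le1/2$, $\operatorname{Re}t\ge1/N$ and $|t|\le1/2$. So $h$ is holomorphic there, with $|h|\le C\log N$.

Bernstein's growth inequality states that a polynomial of degree at most $n$ bounded by $M$ on $[0,1]$ is bounded by $Me^{n|\operatorname{Im}\xi|}$ at $t=\sin^2(\xi/2)$. On our disc, $|d\xi/dt|=|t(1-t)|^{-1/2}\le C\sqrt{N/\Lambda}$. Therefore
$$n|\operatorname{Im}\xi|\le\frac{Cn}{\sqrt{N\Lambda}}=C\Lambda.$$
Since $|P|\le1+\log N$ on $[0,1]$ and $\log N\le\Lambda$, the holomorphic function $\Phi=(P-h)/\omega$ satisfies
$$|\Phi|\le e^{C\Lambda}\ \text{ for }|\zeta|\le9,\qquad |\Phi-\phi\log\phi|\le b/\omega\ \text{ on }[-9,9].\tag{5}$$

**Passing Around the Branch Point.** Let
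$$\mathcal A=\{\zeta:\ 1<|\zeta-i\pi|<5,\ \operatorname{Im}\zeta>0\}.$$
This region lies in the disc and contains $2\pi i$, and its boundary contains a real segment $J$. By the claim and Rouché's theorem, $\phi$ is bounded away from zero on $\overline{\mathcal A}$, has exactly one zero in $|\zeta-i\pi|<1$, and satisfies $|\phi(2\pi i)|\ge1$.

Remove from $\mathcal A$ the horizontal ray from $i\pi$ to the left, or the one to the right. This gives two simply connected domains $\Omega_+$ and $\Omega_-$. On $\Omega_\pm$, let $\log_\pm\phi$ be the branch that is real on $J$. Both branches are bounded by a universal constant, because $\phi'/\phi$ is. By the argument principle, their values at $2\pi i$ differ by $\pm2\pi i$.

We use the two-constants theorem (Ransford, 1995, Section 4.3). If a holomorphic function is bounded by $M$ on a bounded domain and by $a$ on a boundary arc, then at an interior point it is bounded by $a^\kappa M^{1-\kappa}$, where $\kappa$ is the harmonic measure of the arc seen from that point. For $J$ and $2\pi i$, the number $\kappa>0$ is universal, and by symmetry it is the same in both domains. By (5),
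$$\big|\Phi-\phi\log_\pm\phi\big|(2\pi i)\le(b/\omega)^\kappa e^{C\Lambda}.$$
The function $\Phi$ is single-valued, so the triangle inequality gives $2\pi\le2(b/\omega)^\kappa e^{C\Lambda}$. Thus $b\ge e^{-C\Lambda}$. $\square$

**Remark 1.** Suppose instead that $n\le\sqrt N/4$. Choose $w_*$ so large that $\alpha(1/N)\le1/2$. Then $f(0+)=0$ and $f(1/N)\ge\frac12\log N-\log2$. If $|P-f|\le b$, Markov's inequality $\|P'\|_\infty\le2n^2\|P\|_\infty$ on $[0,1]$ gives $|P(1/N)-P(0)|\le(\log N+b)/8$. Hence $b_{N,n}\ge(3\log N-8\log2)/17$.

## C Proof of Theorem 2

**Pointwise Bounds.** The difference $\widehat D_N-\widehat B_N$ is $N-1$ times the KL divergence of the probability vector $((1-\lambda_i)/(N-1))_i$ from $U_N$. It is therefore nonnegative. Since $1-\lambda_i\le1$, it is at most $(N-1)\log\frac N{N-1}<1$.

The function $H_{\rm B}$ is concave on the probability simplex (Vontobel, 2013). By symmetry it is maximal at $U_N$, so $\widehat B_N\ge0$.

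**Change of Law.** Let $Z_m=W_1+\dots+W_m$, with $Z_0=0$, and let $A_k(z)=\mathbb E[1/(z+Z_k)]$ for $z>0$. Following Phan et al. (2026), let $\widetilde{\mathbb E}$ denote expectation under the law with density $NW_1/Z_N$ relative to $q^N$. Under this law $X_2,\dots,X_N$ are exchangeable, and $X_{1:m}$ has density
$$f_m=NW_1A_{N-m}(Z_m)\le N$$
relative to $q^m$. Put $d_m=\widetilde{\mathbb E}[\log f_m]\in[0,\log N]$. Then $d_1=\mathcal K_N$ and $d_N=\mathbb E[\widehat D_N]$.

By exchangeability, the second differences are conditional mutual informations under the tilted law:
$$\iota_m:=d_{m+2}-2d_{m+1}+d_m=I(X_{m+1};X_{m+2}\mid X_{1:m})\ge0 .$$
Summation by parts gives
$$\sum_{m=1}^{N-2}m\,\iota_m=(N-1)(d_N-d_{N-1})-(d_N-d_1).\tag{6}$$

**The Bethe Correction.** Let $f^\circ=(N-1)W_1/Z_{N-1}$, so that $f_N/f^\circ=(1-\lambda_N)/(1-1/N)$. Writing $1-\lambda_j=\sum_{i\ne j}\lambda_i$ and using symmetry, we get
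$$\mathbb E[\widehat D_N-\widehat B_N]=(N-1)\,\widetilde{\mathbb E}\Big[\log\frac{f_N}{f^\circ}\Big]=(N-1)(d_N-d_{N-1})+\Delta,\tag{7}$$
where $\Delta=(N-1)\widetilde{\mathbb E}[\log(f_{N-1}/f^\circ)]$.

Let $\xi=\mathbb E[Z_{N-1}/Z_N\mid X_{1:N-1}]$ and $\bar\xi=N\xi/(N-1)$. Then $f_{N-1}=f^\circ\bar\xi$. The variable $\bar\xi$ is symmetric in $X_{1:N-1}$ and has mean one, and $f^\circ$ averages to one over permutations. Hence
$$\Delta=(N-1)\,\mathbb E[\bar\xi\log\bar\xi]\ge0 .$$
Combining (6) and (7) yields
$$\mathcal K_N-\mathbb E[\widehat B_N]=\Delta+\sum_{m=1}^{N-2}m\,\iota_m\ \ge\ 0.\qquad\square\tag{8}$$

## D Proof of Theorem 3

We bound each of the two terms in (8) in two ways. For $0\le s<1$, define
$$\psi(s)=(1-s)\big(-\log(1-s)-s\big)=\frac{s^2}2-\sum_{k\ge3}\frac{s^k}{k(k-1)}.$$
Then
$$\psi(s)\le s^2/2,\qquad\psi(s)\le0.28\,s^{3/2}.\tag{9}$$
For the second inequality, note that $\psi(s)s^{-3/2}\le\chi(s):=\sqrt s\,(\frac12-\frac s6-\frac{s^2}{12}-\frac{s^3}{20})$. The function $\chi$ is concave, with $\chi'(0.55)>0>\chi'(0.6)>-0.017$ and $\chi(0.6)<0.2783$. Its maximum is therefore below $0.2783+0.05\cdot0.017<0.28$.

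### D.1 Bounding the Marginal Term

We show that
$$\Delta\le\min\{\varepsilon_N,\ 2\,\mathbb E[Q]\}.\tag{10}$$

Let $E_1,\dots,E_N$ be standard exponential variables, independent of each other and of the pool. Given the pool, $Z_{N-1}/Z_N$ is the probability that $E_N/W_N>\min_{j<N}E_j/W_j$. Let $S$ be the survival function of $E_1/W_1$, which is continuous, and let $V=\max_{j<N}S(E_j/W_j)$. Then $\xi=\mathbb E[V\mid X_{1:N-1}]$, and $V$ is the maximum of $N-1$ independent uniform variables. Jensen's inequality gives
$$\Delta\le N\,\mathbb E\Big[V\log\frac{NV}{N-1}\Big]=\varepsilon_N=N\psi(1/N)\le\frac1{2N}.$$

Next, $\log a\le a-1$ gives $\Delta\le\frac{N^2}{N-1}\operatorname{Var}\xi$. Write $\sigma=Z_{N-2}$, $x=W_{N-1}$ and $y=W_N$. Then
$$0\le\frac{\sigma+x}{\sigma+x+y}-\frac\sigma{\sigma+y}\le\frac{xy}{(\sigma+x)(\sigma+y)}.$$
The square of the right side is one of the $N(N-1)$ terms of $Q$. The variable $\mathbb E[\sigma/(\sigma+y)\mid X_{1:N-1}]$ does not depend on $X_{N-1}$. So the Efron–Stein and Jensen inequalities give
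$$\operatorname{Var}\xi\le(N-1)\frac{\mathbb E[Q]}{N(N-1)}.$$
Thus $\Delta\le\frac N{N-1}\mathbb E[Q]$, which proves (10).

### D.2 Bounding the Mutual Informations

Fix $1\le m\le N-2$. Write $z=Z_m$, $x=W_{m+1}$, $y=W_{m+2}$ and $A=A_{N-m-2}$. Under the tilted law and given $X_{1:m}$, the pair $(X_{m+1},X_{m+2})$ has a density $k\propto A(z+x+y)$ relative to $q^2$.

If $k'$ is a positive product function of total mass $\nu$, the mutual information of $k$ is at most
$$\int k\log\frac k{k'}+\log\nu\le\int k\log\frac k{k'}+\nu-1.$$
Apply this to $k'=\rho k$, where
$$\rho=\frac{A(z+x)A(z+y)}{A(z)A(z+x+y)}.$$
With $g(\rho)=\rho-1-\log\rho$, we obtain
$$\iota_m\le\widetilde{\mathbb E}[g(\rho)].\tag{11}$$
The function $A$ is a mixture of log-convex functions and hence log-convex, so $\rho\le1$. On $(0,1]$, the function $g(\rho)=\psi(1-\rho)/\rho$ is decreasing.

**A Telescoping Bound.** The function $z\mapsto zA(z)$ is positive and concave, hence log-concave. With $u=x/(z+x)$ and $v=y/(z+y)$, this gives
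$$\rho\ge\frac{z(z+x+y)}{(z+x)(z+y)}=1-uv .$$
By (9) and $\sqrt{uv}\le(u+v)/2$,
$$g(\rho)\le0.14\,(u+v)\frac{uv}{1-uv}=0.14\,(u+v)\frac{xy}{z(z+x+y)}.$$
The two summands have the same expectation. Averaging over permutations of the first $m$ coordinates replaces the density $NW_1/Z_N$ by $Nz/(mZ_N)$. Therefore
$$m\,\iota_m\le0.28\,\mathbb E\Big[\frac N{Z_N}\,\frac{W_{m+1}^2W_{m+2}}{Z_{m+1}Z_{m+2}}\Big]=0.28\,\widetilde{\mathbb E}\Big[\frac{W_1}{Z_{m+1}}-\frac{W_1}{Z_{m+2}}\Big],$$
where the equality swaps coordinates $1$ and $m+1$. Since $\widetilde{\mathbb E}[W_1/Z_N]=\mathbb E[\sum_i\lambda_i^2]$, summing over $m$ gives
$$\sum_mm\,\iota_m\le0.28\,\mathbb E\Big[1-\sum_i\lambda_i^2\Big].\tag{12}$$

**A Second-Order Bound.** Condition on $X_{1:m+2}$ under $q^N$, and let $\sigma=Z_N-x-y$. Let $\langle\cdot\rangle$ denote the conditional mean reweighted by $1/(\sigma A(z))$. Now put
$$u=\frac x{\sigma+x},\quad v=\frac y{\sigma+y},\quad a=\langle u\rangle,\quad b=\langle v\rangle,\quad \mu=\Big\langle\frac\sigma{\sigma+x+y}\Big\rangle=\frac{A(z+x+y)}{A(z)}.$$
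By symmetry we may assume $a\le b$. We have $\rho=(1-a)(1-b)/\mu$, so $\gamma:=\mu-(1-a)(1-b)\ge0$.

The ratio $\sigma/(\sigma+x+y)$ is at most $1-v$, and it is also at most $(1-u)(1-v)+uv$. These two bounds give
$$\gamma\le a(1-b),\qquad\gamma+ab\le2\langle uv\rangle.$$
It follows that $\gamma\le(1-b)(\gamma+ab)\le2(1-b)\langle uv\rangle$. By (9),
$$\mu\,g(\rho)\le\frac{\gamma^2}{2(1-a)(1-b)}\le2\langle uv\rangle^2\le2\langle u^2v^2\rangle .$$
Insert this in (11), using $f_{m+2}=NW_1A(z)\mu$. Since $\sigma$ is a sum of $N-2$ weights, one of which is $W_1$,
$$\iota_m\le2N\,\mathbb E\Big[\frac{W_1}\sigma u^2v^2\Big]=\frac{2N}{N-2}\,\mathbb E[u^2v^2]=\frac{2\,\mathbb E[Q]}{(N-1)(N-2)}.$$
Therefore
$$\sum_mm\,\iota_m\le\mathbb E[Q].\tag{13}$$

### D.3 Combining the Bounds

Equations (8), (10), (12) and (13) give the two bounds in Theorem 3. Since $\sum_i\lambda_i^2\ge1/N$, the first is at most $\varepsilon_N+0.28(1-1/N)$. For $N=2,3,4$ this is below $0.3332$, $0.3310$ and $0.3231$, respectively. For $N\ge5$ it is at most $0.28+0.22/N\le0.324$. $\square$

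## E Proof of Corollary 1

Bounded rewards give $\lambda_i/(1-\lambda_i)\le e^{\beta R_{\max}}/(N-1)$. Hence $Q\le2e^{4\beta R_{\max}}/(N-1)^2$, and Theorems 2 and 3 give the inequality in part 1.

For fixed $\beta$, every $\lambda_i$ is $O(1/N)$. Taylor expansion at $\lambda_i=1/N$ gives
$$\widehat D_N-\widehat B_N=\big(\tfrac12+O(1/N)\big)\sum_i(\lambda_i-1/N)^2 .$$
The variable $N\sum_i(\lambda_i-1/N)^2$ is uniformly bounded, and by the law of large numbers it converges almost surely to $\chi^2(\pi_\beta\|\pi_0)$. Together with the $O(N^{-2})$ bound just proved, this gives the limit in part 1.

For part 2, the largest reward in the pool is almost surely unique, so $\lambda$ tends to a vertex of the simplex as $\beta\to\infty$. By Theorem 3 and bounded convergence,
$$\limsup_{\beta\to\infty}\big(\mathcal K_N-\mathbb E[\widehat B_N]\big)\le\varepsilon_N\le\frac1{2N}.$$
Moreover,
$$\mathbb E[\widehat D_N-\widehat B_N]\to(N-1)\log\frac N{N-1}=\varepsilon_N+1-\frac1N .$$
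Subtracting the first relation from the second gives the remaining claim. $\square$
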